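# Community Detection at the Kesten–Stigum Threshold via Low-rank Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known efficient algorithms for the stochastic block model with a fixed number of communities require the signal-to-noise ratio $\lambda$ to exceed 1, the Kesten–Stigum threshold. We show that this threshold can be reached, and slightly crossed, in polynomial time. We consider planted partition models with edge density $1/2$ or with Gaussian weights. At $\lambda=1-\varepsilon$, our algorithm finds labels having constant correlation with the truth in time $n^{O(1)}\exp(O(n\varepsilon^3))$. It applies whenever some community holds less than a fraction $1/2-1/\sqrt{12}$ of the nodes, and hence whenever there are at least five communities. The running time is polynomial at $\lambda=1$, where polynomials of degree $n^{\Omega(1)}$ provably fail. The method searches a low-rank approximation of the data and then increases the rank geometrically.

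## 1. Introduction

Community detection asks for the latent labels $c\in\{1,\dots,K\}^n$ of the nodes of a network, given its adjacency matrix $A$. The standard test case is the stochastic block model [17]. In the version studied here, the labels are drawn independently from a fixed distribution $\pi$, and edges appear independently with
$$\mathbb P(A_{ab}=1)=\frac12+\frac{\lambda}{2\sqrt n}\Big(\frac{\mathbf 1\{c_a=c_b\}}{\pi_{c_a}}-1\Big).\tag{1.1}$$
All communities have the same expected degree. *Weak recovery* means finding labels whose correlation with $c$ stays bounded away from zero as $n\to\infty$.

The value $\lambda=1$ is the Kesten–Stigum threshold. In dense models it is the point above which the leading eigenvectors become informative [3, 21]. Decelle et al. [11] predicted that it also marks the limit of efficient algorithms. Recovery above it is now well understood, even in sparse graphs [1, 6, 25, 28]. With two equal communities, recovery is impossible at and below the threshold [12, 27]. The same holds for three or four equal communities in sparse graphs of large degree [29].

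The picture changes with five or more communities, or with one small community. The transition is then predicted to be discontinuous [8, 11, 22], and exponential-time methods cross the threshold in a range of such models [1, 4, 21]. No polynomial-time algorithm is expected for fixed $\lambda<1$ [1, 21], and lower bounds for low-degree polynomials support this view [10, 33]. This leaves open whether the threshold itself is easy or hard, and how fast the cost of recovery grows below it.

Le, Levina and Vershynin [19] proposed a way to combine spectral methods with exhaustive search. They project the set of labels onto a few leading eigenvectors, enumerate the extreme points of the projection, and keep the candidate with the best value of a criterion. Their guarantees concern strong signals, for which spectral clustering also succeeds. We ask whether searching a low-rank approximation can work where the eigenvectors alone do not.

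The contribution of this paper is to show that it can. If $\min_k\pi_k<1/2-1/\sqrt{12}\approx0.211$, then weak recovery in (1.1) at $\lambda=1-\varepsilon$ is possible in time
$$n^{C}\exp(Cn\varepsilon^3)$$
for all $\varepsilon$ below a fixed constant. The time is polynomial at the threshold and at distance $O((\log n/n)^{1/3})$ below it. To our knowledge, no polynomial-time algorithm was previously known to achieve weak recovery at the threshold in a block model with fixed $K$ and $\pi$.

A search of rank about $n\varepsilon^3$ gives only a faint correlation with the labels, so we amplify it over $O(\log n)$ rounds. Two difficulties arise. Errors must not accumulate over the rounds, which we ensure by enumerating a bounded number of corrections in each. Also, passing from Gaussian noise to graphs cannot lose even a small constant factor in $\lambda$. We therefore make every linear step a draw from a Gibbs measure, which allows a multiplicative comparison of failure probabilities. That comparison needs the noise to have vanishing third moment, which is why the edge density is $1/2$.

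Section 2 describes the general method and states the main theorem. Section 3 applies it to block models and spiked matrices, and compares it with earlier results. The proofs are in the Appendix.

## 2. A general method for low-rank search at the spectral edge

Let $\pi$ be a fixed probability vector with positive entries. Let $\mathcal F$ be an $r$-dimensional space of functions on $\{1,\dots,K\}$ with mean zero under $\pi$. Fix a basis $f_1,\dots,f_r$ that is orthonormal in $L^2(\pi)$. We use it to identify $\mathcal F$ with $\mathbb R^r$, with inner product $u\cdot v$ and norm $|u|$. Put $H_{kl}=\sum_\nu f_\nu(k)f_\nu(l)$.

We observe a symmetric $n\times n$ matrix $Y$ and assume the following.

**(1)** The labels $c$ are deterministic, and the fraction of nodes with label $k$ is within $\sqrt{\log n/n}$ of $\pi_k$.

**(2)** The entries $Y_{ab}$, $a<b$, are independent, the variables $\sqrt nY_{ab}$ are uniformly sub-Gaussian, and
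$$\mathbb EY_{ab}=\lambda H_{c_ac_b}/n,\qquad \mathbb EY_{ab}^2=1/n+O(n^{-2}),\qquad \mathbb EY_{ab}^3=O(n^{-2}).$$

For $u,v\in\mathcal F$, let $u\star v$ be the orthogonal projection of the pointwise product $uv$ onto $\mathcal F$. Let $M_u$ be the symmetric matrix with $M_uv=u\star v$. For $Q\succeq0$, define the symmetric matrix $\mathcal T(Q)$ by
$$v\cdot\mathcal T(Q)v=\tfrac12\operatorname{tr}(M_vQM_vQ).$$
If $Q=\sum_is_is_i^T$, then $\mathcal T(Q)=\frac12\sum_{i,k}(s_i\star s_k)(s_i\star s_k)^T$. Two further assumptions say that the label distribution is sufficiently skewed.

**(3)** There are $\kappa_0>1$ and a positive definite $Q_*$ with $\|Q_*\|=1$ such that $\mathcal T(Q_*)\succeq\kappa_0^2Q_*^2$.

**(4)** $M_uM_v\ne0$ for all nonzero $u,v\in\mathcal F$.

We measure the accuracy of $e\in\{-1,1\}^n$ by
$$\operatorname{Cor}(e)=n^{-2}\sum_{a,b}e_ae_bH_{c_ac_b}.$$
Running time counts arithmetic operations. The positive constants $C$ and $c_0$ may change from line to line.

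**Theorem 2.1.** *Suppose (1)–(4) hold. There are constants $\varepsilon_0,c_0,C>0$ and a randomized algorithm with the following property. If $|1-\lambda|\le\varepsilon\le\varepsilon_0$, where $\varepsilon$ may depend on $n$, then on input $(Y,\pi,\mathcal F,\varepsilon)$ the algorithm runs in time $n^C\exp(Cn\varepsilon^3)$. With probability $1-o(1)$, its output $e$ satisfies $\operatorname{Cor}(e)\ge c_0$.*

Increasing $\varepsilon$ if necessary, we assume from now on that $\varepsilon\ge(\log n/n)^{1/3}$.

Norms on $\mathbb R^n$ are normalized:
$$\langle x,y\rangle=x^Ty/n,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_8^8=n^{-1}\sum_ax_a^8 .$$
Functions and products of vectors act entrywise. Let $X^0_{a\nu}=f_\nu(c_a)$, $X=X^0(X^{0T}X^0/n)^{-1/2}$ and $X^*=X^T/n$. The columns $X_\nu$ are orthonormal, and by (1) the entries of $X-X^0$ are $O(\sqrt{\log n/n})$. The *signal* in a vector $v$ is $s(v)=X^*v\in\mathbb R^r$. Thus $\operatorname{Cor}(e)=|s(e)|^2+o(1)$.

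### 2.1. The choice of low-rank approximation

We first hold out each pair $\{a,b\}$ independently with probability $\varepsilon$. Replace the held-out entries by independent uniform signs $\pm n^{-1/2}$, and the diagonal by independent $N(0,2/n)$ variables. The resulting matrix $Y'$ satisfies (2) with $\lambda'=(1-\varepsilon)\lambda$.

For $\theta>0$ and $h\in\mathbb R^n$, let $\mu_j(\theta,h)$ be the probability measure with density proportional to
$$\exp\Big(-\tfrac12z^T\big((2+\theta^2)I-Y'\big)z+h^Tz\Big)\tag{2.1}$$
on the convex set
$$\Omega_j=\{z:\ \|z\|\le B+10,\ \|z\|_8\le C_*(j+1)\}.$$
The constants are chosen in Section 2.3. If $G=((2+\theta^2)I-Y')^{-1}$ is positive definite, then (2.1) without the constraint is the law $N(Gh,G)$.

The following description is informal. About $n\theta^3$ eigenvalues of $Y'$ lie within $\theta^2$ of the spectral edge, so $G$ acts as a smoothed projection of rank $n\theta^3$. When $\theta\gg\varepsilon$, it turns a vector with signal $\theta$ into one with signal $\sqrt\theta$, after normalization. If $r=1$, squaring and standardizing that vector gives signal $\theta|\mathbb E_\pi f_1^3|/\sqrt2$. By (3) this exceeds $\theta$, so the two steps can be repeated at a larger rank. The first vector is found by a search at $\theta\asymp\varepsilon$, where the rank is of order $n\varepsilon^3$.

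### 2.2. The algorithm

Let $\xi\sim N(0,1)$. Fix an odd function $\psi_1$ and an even function $\psi_2$, both bounded with three bounded derivatives, such that $\psi_1(\xi)$ and $\psi_2(\xi)$ have mean 0 and variance 1. We take them close in $L^2$ to $\xi$ and $(\xi^2-1)/\sqrt2$.

A run builds an orthonormal list $v_1,v_2,\dots$. To *append* a vector is to add its normalized component orthogonal to the current list. Each member of the list is either a *field* or a *response*. Each comes with a guess $\hat s_i$ of its signal $s_i=s(v_i)$.

1. **Search.** Put $\tau_0=C_0\varepsilon$. Draw $\lceil n\exp(2rn\tau_0^3)\rceil$ tuples $(y_1,\dots,y_r)$ of independent samples from $\mu_0(\tau_0,0)$. Carry out steps 2 and 3 for each tuple.

2. **Round 0.** Draw $z_\nu\sim\mu_0(\tau_0,\tau_0^{3/2}y_\nu)$ for $\nu\le r$, and append these as responses.

3. **Rounds $j=1,\dots,\lceil C\log n\rceil$.** Take each response $v_i$ of round $j-1$, and each response $v_k$ with $k\le i$ from rounds $j-\ell,\dots,j-1$. Append as a field the vector $\psi_1(v_i)\psi_1(v_k)$ if $k<i$, or $\psi_2(v_i)$ if $k=i$. Then diagonalize
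$$\hat S=\sum_{k\text{ field}}\hat s_k\hat s_k^T=\sum_{\nu=1}^r\theta_\nu^2u_\nu u_\nu^T,$$
where the first sum includes the fields of all rounds so far. Set
$$h_\nu=\sum_{k\text{ field}}\frac{\hat s_k\cdot u_\nu}{\theta_\nu}\Big(v_k+\sum_{i<k,\ i\text{ response}}(\hat s_i\cdot\hat s_k)\,v_i\Big).\tag{2.2}$$
Draw $z_\nu\sim\mu_j(\theta_\nu,B\sqrt{\theta_\nu}\,h_\nu)$ for $\nu\le r$, and append these as responses.

4. **Selection.** From every response $v$ produced, draw a candidate $e\in\{-1,1\}^n$ with independent entries of mean $\sin v_a$. Output the candidate that maximizes $\sum Y_{ab}e_ae_b$, the sum being over held-out pairs.

The guesses are enumerated. Round $j$ has a guessed scale $\hat\tau_j\le1$, with $\hat\tau_0=\tau_0$ and $\hat\tau_j/\hat\tau_{j-1}$ a power of two in $[1/C,C]$. The guess for a field ranges over the points of $\eta\hat\tau_j\mathbb Z^r$ of norm at most $C\hat\tau_j$. For a response, $\hat\tau_j$ is replaced by $\hat\tau_j^{1/2}$. The algorithm branches over all these choices and drops any branch on which a step is undefined.

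### 2.3. The oracle run

We analyze a single branch, which is allowed to know $c$. Let $Q_j=\sum s_is_i^T$, summed over the responses of rounds $0,\dots,j$. Define
$$q(Q)=\max\{t:Q\succeq tQ_*\},\qquad \tau_j=q(Q_{j-1})\quad(j\ge1).$$
The *oracle run* starts from independent $y_\nu\sim\mu_0(\tau_0,\tau_0^2X_\nu)$. It takes $\hat\tau_j\in(\tau_j/2,\tau_j]$, and takes $\hat s_i$ to be the grid point nearest to $s_i$.

Let $m_i$ be the maximum of $\|v\|_8/\|v\|$ over the span of $X_1,\dots,X_r,v_1,\dots,v_i$. Put $\omega_{ik}=(\mathbb E\psi_1'(\xi))^2$ for $k<i$, and $\omega_{ii}=\mathbb E\psi_2''(\xi)/2$. Round $j$ is *good* if all its steps are defined and the following conditions hold.

**(a)** Each field $v$ made from $v_i,v_k$ satisfies $|s(v)-\omega_{ik}\,s_i\star s_k|\le\tau_j^{5/4}$.

**(b)** If $j\ge1$, then $Q_j\succeq(1-\gamma)\mathcal T(Q_{j-1})^{1/2}$ and $\|Q_j\|\le C_1\|Q_{j-1}\|$. If $j=0$, then $C_1^{-1}\tau_0I\preceq Q_0\preceq C_1\tau_0I$ and $|s(y_\nu)|\le2\tau_0$ for all $\nu$.

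**(c)** Each response satisfies $|s(\sin v_i)-\exp(-1/2)\,s_i|\le\tau_j^{3/4}$.

**(d)** Each appended vector satisfies $m_i\le(1+\tau_j^{1/4})m_{i-1}+C_\psi$.

The run stops at the first violated condition, or before the first round with $\tau_j>\tau_*$. Given $c$, these conditions depend only on the sampled vectors, and not otherwise on $Y'$.

The constants are chosen in this order.

- Fix $\gamma>0$ with $\kappa:=(1-\gamma)\kappa_0>1$, and fix $B$ with $B^2/(1+B^2)=1-\gamma/4$. These and $(\pi,\mathcal F)$ determine $C_1$.
- Fix $\psi_1,\psi_2$ and $\ell$, and then $C_\psi$ and $C_*$.
- Take $\eta$ and $\tau_*$ small and $C_0$ large.
- Take $\varepsilon_0$ small.

The first lemma shows that good rounds make geometric progress.

**Lemma 2.2.** *As long as all rounds are good, $q(Q_j)\ge\kappa\,q(Q_{j-1})$ and $\|Q_j\|\le\rho\,q(Q_j)$. The constant $\rho$ depends only on $\pi,\mathcal F,Q_*,\gamma$ and $C_1$.*

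In particular, the oracle run has $O(\log n)$ rounds. Let $\mathcal B_j$ be the event that round $j$ is reached and is not good. Let $\mathbb P_{\mathrm G}$ be the law of the oracle run when $Y'$ is replaced by
$$W+\lambda'X^0X^{0T}/n,\tag{2.3}$$
where $W$ is from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$.

**Lemma 2.3.** *For large $n$ and all $j\le C\log n$, we have $\mathbb P_{\mathrm G}(\mathcal B_j)\le n^{-(j+1)^{14}}$.*

**Lemma 2.4.** *For large $n$ and all $j\le C\log n$, we have $\mathbb P(\mathcal B_j)\le\exp(C(j+1)^{13})\,\mathbb P_{\mathrm G}(\mathcal B_j)$.*

### 2.4. Computational complexity

Each round has boundedly many guesses, so each starting tuple generates $n^{O(1)}$ branches. It remains to sample from (2.1).

**Lemma 2.5.** *With probability $1-o(1)$, $\|Y'\|\le n$ and $Y'$ has at most $r$ eigenvalues above $2+n^{-2/3}\sqrt{\log n}$. On this event, suppose $\theta^2\ge n^{-2/3}\sqrt{\log n}$ and $\theta,\|h\|,j\le n^{C}$. Then $\mu_j(\theta,h)$ can be sampled within total variation distance $t$ in time polynomial in $n$ and $1/t$.*

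Branches on which these conditions fail are dropped. We take $1/t$ to be $n$ times the total number of samples, so all samples can be treated as exact. This gives the running time in Theorem 2.1.

## 3. Applications to community detection

### 3.1. The stochastic block model

Let $\mathcal F$ be the space of all mean-zero functions, so that $H_{kl}=\mathbf 1\{k=l\}/\pi_k-1$. Up to $o(1)$, $\operatorname{Cor}(e)$ is then the variance under $\pi$ of the averages of $e$ over the communities. The model with Gaussian weights has independent entries $A_{ab}\sim N(\lambda H_{c_ac_b}/\sqrt n,1)$.

**Theorem 3.1.** *Let $A$ follow (1.1) or the model with Gaussian weights, with $\min_k\pi_k<1/2-1/\sqrt{12}$. There are $\varepsilon_0,c_0,C>0$, depending only on $\pi$, such that for $\lambda=1-\varepsilon$ and $0\le\varepsilon\le\varepsilon_0$, a vector $e$ with $\operatorname{Cor}(e)\ge c_0$ can be found with probability $1-o(1)$ in time $n^C\exp(Cn\varepsilon^3)$. In particular, for every $K\ge5$, weak recovery at $\lambda=1$ is possible in polynomial time.*

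For equal communities, the partition defined by $e$ agrees with the truth on a fraction $1/K+\Omega(1)$ of the nodes, after relabeling.

### 3.2. The spiked Wigner model

For $r=1$, assumptions (3) and (4) reduce to $(\mathbb E_\pi f_1^3)^2>2$. Independent labels satisfy (1) with probability $1-o(1)$, so Theorem 2.1 gives the following result.

**Theorem 3.2.** *Let $Y=\lambda xx^T/n+W$, where the $x_a$ are i.i.d. from a fixed finitely supported law with mean 0, variance 1 and $(\mathbb Ex_1^3)^2>2$. For $\lambda=1-\varepsilon$ and $0\le\varepsilon\le\varepsilon_0$, a vector $e\in\{-1,1\}^n$ with $|\langle e,x\rangle|\ge c_0$ can be found with probability $1-o(1)$ in time $n^C\exp(Cn\varepsilon^3)$.*

### 3.3. Low-degree polynomials

Failure of polynomials of degree $n^{\Omega(1)}$ is usually read as evidence that time $\exp(n^{\Omega(1)})$ is required. At the threshold this inference is false. The next bound is obtained by the methods of Schramm and Wein [31] and Sohn and Wein [33].

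**Proposition 3.3.** *Under (1.1) with $0\le\lambda\le1$, there is $c_0>0$ such that, uniformly over polynomials $F$ of degree at most $n^{c_0}$,*
$$\mathbb E[F(A)H_{c_1c_2}]\le o(1)\,\big(\mathbb EF(A)^2\big)^{1/2}.$$

In contrast, if the nodes are first permuted at random, the polynomial-time output of Theorem 3.1 at $\lambda=1$ satisfies $\mathbb E[e_1e_2H_{c_1c_2}]=\Omega(1)$. This does not refute versions of the low-degree conjecture that allow a constant amount of added noise.

### 3.4. Theoretical comparisons

The condition that the squared skewness exceed 2 is the known criterion for a discontinuous transition [22]. It corresponds to $K\ge5$ in Sly's analysis of reconstruction on trees [32], and to the constant $1/2-1/\sqrt{12}$ in [8]. Those analyses show that a small but fixed initial correlation grows. They do not give an efficient way to obtain one. Our algorithm starts from a squared correlation of order $(\log n/n)^{1/3}$, which can be found in polynomial time.

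Li, Fan and Wei [23] analyze message passing from a random start, for two equal communities and $\lambda>1$. The threshold can also be crossed efficiently when $K\gg\sqrt n$ [10], or for a single community of sublinear size [16]. Subexponential algorithms below the spectral threshold are known for spikes with sublinear support [13]. In our setting every community has linear size.

Several ingredients come from earlier work. Searching a leading eigenspace and scoring the candidates follows [19] and the subspace enumeration of [2]. Alternating a resolvent with an entrywise map is the structure of vector approximate message passing [30], and our conditioning argument comes from [5, 30]. Orthogonal increments appear in [26]. Lemma 2.4 is a multiplicative form of the Lindeberg argument used for spin glass free energies [9]. The sampler uses the decomposition in [18].

Our results leave the conjectured hardness for fixed $\lambda<1$ intact. We do not prove that the exponent 3 is optimal, and we do not treat sparse graphs or densities other than $1/2$. The constants are large, and the algorithm is not intended to be practical.

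## Appendix A. Proof of results in Section 2

### A.1. Proof of Lemma 2.2

The map $\mathcal T$ is monotone and homogeneous of degree two, and the matrix square root is monotone. So (b) and (3) give $q(Q_j)\ge\kappa q(Q_{j-1})$.

Let $\rho_j=\|Q_j\|/q(Q_j)$. By (b), $\rho_0\le C_1^2$ and $\rho_1\le C_1^3$. Fix $j$, write $q=q(Q_j)$, and let $u$ be a leading unit eigenvector of $Q_j$. Since $Q_j\succeq\rho_jq\,uu^T$ and $Q_j\succeq c_0qI$,
$$v\cdot\mathcal T(Q_j)v\ge c_0\rho_jq^2|M_vu|^2=c_0\rho_jq^2|M_uv|^2 .$$
Hence $Q_{j+1}\succeq c_0\rho_j^{1/2}q\,|M_u|$, where $|M_u|=(M_u^2)^{1/2}$. Also $Q_{j+1}\succeq c_0qI$, so
$$v\cdot\mathcal T(Q_{j+1})v\ge c_0\rho_j^{1/2}q^2\operatorname{tr}(M_v|M_u|M_v).$$
By (4) and compactness, the trace is bounded away from zero over unit vectors $u,v$. Thus $q(Q_{j+2})\ge c_0\rho_j^{1/4}q$, while $\|Q_{j+2}\|\le C_1^2\rho_jq$. It follows that $\rho_{j+2}\le C\rho_j^{3/4}$, so the sequence $\rho_j$ is bounded. ∎

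### A.2. Proof of Lemma 2.3

We first estimate the resolvent $R_\theta=((2+\theta^2)I-W)^{-1}$.

**Lemma A.1.** *For $\theta,t\in(0,1]$, with probability at least $1-C\exp(-c_0t^2n\theta^3)$, we have $0\prec R_\theta\preceq2\theta^{-2}I$ and*
$$\big|n^{-1}\operatorname{tr}R_\theta-(1-\theta)\big|\le(t+C\theta)\theta,\qquad \big|n^{-1}\operatorname{tr}R_\theta^2-(2\theta)^{-1}\big|\le(t+C\theta)/\theta .$$

*Proof.* We use three known facts.

- $\mathbb P(\lambda_{\max}(W)\ge2+x)\le C\exp(-c_0nx^{3/2})$ for $0<x\le1$ [20].
- The expected spectral distribution of the Gaussian unitary ensemble (GUE) is within Kolmogorov distance $C/n$ of the semicircle law $\sigma_{\mathrm{sc}}$ [15].
- Superpose the spectra of independent GOE matrices of sizes $n$ and $n+1$ with the same entry variances. The even-numbered points have the law of a GUE spectrum of size $n$ with the same off-diagonal variance [14].

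The first fact gives the bound on $R_\theta$. We may assume that $t^2n\theta^3$ is large. For $k=1,2$, let $\varphi(x)=(\theta^2/(2+\theta^2-x))^k$ when $x\le2+\theta^2/2$, and $\varphi(x)=2^k$ otherwise. This function is nondecreasing and bounded, and $\int\varphi^2\,d\sigma_{\mathrm{sc}}\le C\theta^3$.

The GUE spectrum is determinantal with a projection kernel. The inequality $\det(I+M)\le\exp(\operatorname{tr}M)$ for $M\succeq-I$, together with the second fact, gives for $|x|\le1$
$$\mathbb E\exp(x\operatorname{tr}\varphi)\le\exp\big(\mathbb E\operatorname{tr}(e^{x\varphi}-1)\big)\le\exp\Big(xn\!\int\!\varphi\,d\sigma_{\mathrm{sc}}+C+Cx^2n\theta^3\Big).$$
So for the GUE, $\operatorname{tr}\varphi$ differs from $n\int\varphi\,d\sigma_{\mathrm{sc}}$ by more than $tn\theta^3/2$ with probability at most $C\exp(-c_0t^2n\theta^3)$.

By the third fact, interlacing and monotonicity of $\varphi$, the sum of two independent copies of $\operatorname{tr}\varphi(W)$ is within $O(1)$ of twice a GUE trace. Each tail probability of $\operatorname{tr}\varphi(W)$ at $tn\theta^3$ is therefore at most the square root of the GUE bound. Finally, the semicircle integrals of $(2+\theta^2-x)^{-k}$ are $1-\theta+O(\theta^2)$ and $(2\theta)^{-1}+O(1)$. ∎

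**Conventions.** Fix $j$, and work on the event that round $j$ is reached. Put
$$\tau=\tau_j,\qquad L=(j+1)^{14}\log n,\qquad \delta=(j+1)^9\sqrt{\log n/n}.$$
The list has $O(j+1)$ members. In this subsection, constants in $O(\cdot)$ do not depend on $n,j,\eta,\tau_*$ or $C_0$. The symbol $o(1)$ denotes a quantity that is arbitrarily small, uniformly in $j$ and large $n$, once $\eta$, $\tau_*$ and $1/C_0$ are small enough.

Lemma 2.2 gives $\tau_l\le C\kappa^{l-j}\tau$ for $l\le j$. Hence $n\tau^3\ge c_0C_0^3\kappa^{3j}\log n$, and
$$\delta=o(\tau^{3/2}),\qquad\varepsilon=o(\tau),\qquad\tau=o(1).$$
The matrix (2.3) equals $W+X\Lambda X^*$ with $\Lambda=I+o(\tau)$. As long as (a) and (b) hold, summing geometric series gives
$$\sum_{\text{responses}}|s_i|^2=O(\tau),\qquad \sum_{\text{fields}}|s_k|^2=O(\tau^2).\tag{A.1}$$
The corresponding sums of $|\hat s_i-s_i|^2$ are $o(\tau)$ and $o(\tau^2)$.

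Each concentration estimate below fails with probability at most $\exp(-CL)$, for any prescribed $C$, after its implied constant is adjusted. This permits union bounds over $n^{O(j+1)}$ cases. We show that round $j$ is good when all these estimates hold.

**Step 1: a Gaussian representation.** Consider the run in which every $\Omega_l$ is replaced by the ball $\{\|z\|\le B+10\}$. It can be coupled to agree with the oracle run until one of its samples leaves the relevant $\Omega_l$.

Write $W=UDU^T$, where $D$ is diagonal and $U$ is an independent Haar orthogonal matrix, and put $\tilde v=U^Tv$. Apply Gram–Schmidt to $X_1,\dots,X_r,v_1,v_2,\dots$, obtaining $X_1,\dots,X_r,w_1,w_2,\dots$. Reveal $D$, and then the pairs $(X_\nu,\tilde X_\nu)$ and $(w_i,\tilde w_i)$ in order. Given the past, $U$ is uniform among the orthogonal matrices consistent with the revealed pairs.

For a field, $w_i$ is determined by the past. So $\tilde w_i$ is uniform on the unit sphere orthogonal to the earlier rotated vectors. The same holds for $\tilde X_\nu$.

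For a response, the ball is rotation invariant, so $\tilde z$ can be drawn using only $D$, $\tilde X$ and $\tilde h$. This determines $\tilde w_i$, and then $w_i$ is uniform on the unit sphere orthogonal to the earlier vectors. The $\tilde y_\nu$ are drawn in the same way, without revealing $y_\nu$.

Realize each uniform vector as the normalized projection of a fresh standard Gaussian vector $g_i$. These vectors are independent of each other and of $D$. Since each projection removes $O(j+1)$ dimensions, replacing the uniform vectors by the $g_i$ changes any linear combination with coefficient norm $O(1)$ by $O(\delta)$.

In good rounds up to round $l$, condition (d) and the geometric growth of the scales give $m_i\le C(l+1)$. Except with probability $\exp(-n^{1/5})$, a new $g_i$ has $\|g_i\|_8\le2$, has $\|g_i\|\ge0.9$, and has projection of norm at most $n^{-1/4}$ on the earlier span. A new response then has $\|w_i\|_8\le3$, which proves (d) for responses.

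For large $C_*$, it also follows that the sample lies in $\Omega_l$. The same argument applies to $y_\nu$, whose component orthogonal to $X$ has a uniform direction. The coupling therefore fails with probability $O((j+1)\exp(-n^{1/5}))$, which is negligible. From now on we use the run restricted to the ball.

**Step 2: the effect of orthogonalization.** Write
$$v_k=Xs_k+\sum_{i\le k}\Gamma_{ik}w_i .$$
The matrix $\Gamma$ is the Cholesky factor of the matrix with entries $\mathbf 1\{i=k\}-s_i\cdot s_k$. With $\Sigma_i=\sum_{l<i}s_ls_l^T$, the Schur complement formula gives
$$\Gamma_{ii}\Gamma_{ik}=\mathbf 1\{i=k\}-s_i^T(I-\Sigma_i)^{-1}s_k\qquad(i\le k).$$
By (A.1),
$$\Gamma_{kk}=1+O(|s_k|^2),\qquad\Gamma_{ik}=-s_i\cdot s_k+O(\tau|s_i||s_k|)\quad(i<k).\tag{A.2}$$

Let $v=\sum\alpha_iv_i$ be a unit combination of responses. By (A.1) and (A.2), its component along the $w_k$ belonging to fields has norm $O(\tau^{3/2})$. So
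$$v=Xs(v)+\sum_{i\text{ response}}\alpha_i'g_i+O(\tau^{3/2}),\qquad|\alpha'-\alpha|=O(\tau),\quad |s(v)|=O(\sqrt\tau).\tag{A.3}$$

We also need a law of large numbers. Let $\Phi(x,y)$ be one of $\psi_1(x)\psi_1(y)$, $\psi_2(x)$ or $\sin x$. Let $x_1,x_2,x_3$ be vectors of the form $Xu+\sum\alpha_ig_i$ with $|u|,|\alpha|\le2$. Then
$$\langle\Phi(x_1,x_2),x_3\rangle=\mathbb E[\Phi(\bar x_1,\bar x_2)\bar x_3]+O(\delta),\tag{A.4}$$
where $\bar x=u(\bar c)+\sum\alpha_i\xi_i$, with $\bar c\sim\pi$ and independent standard normal $\xi_i$. For fixed coefficients, this follows from sub-Gaussian concentration and (1). A net of size $n^{O(j+1)}$ makes it uniform in the coefficients.

**Step 3: the fields.** Let $j\ge1$, and let $\phi=\Phi(v_i,v_k)$ be a vector appended as a field in round $j$. By (A.3), $\phi=\Phi(g_i,g_k)+O(\sqrt\tau)$.

Given everything that precedes $g_i$, the entries of $\Phi(g_i,g_k)$ are independent, bounded and centered. Its projection on the span of $X$ and the vectors preceding the responses of round $j-1$ thus has norm $O(\delta)$. Moreover, the boundedly many vectors $\Phi(g_i,g_k)$ of this round, together with the $g_i$ of those responses, are orthonormal up to $O(\delta)$.

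Hence $\|\phi\|=1+O(\sqrt\tau)$, and the projection of $\phi$ on the span of $X$ and the current list has norm $O(\sqrt\tau)$. Since $\phi$ is bounded, this proves (d) for fields.

The resulting field $v$ satisfies
$$(1+O(\sqrt\tau))\,s(v)=s(\phi)-\sum_l\langle\phi,v_l\rangle s_l .\tag{A.5}$$
The earlier fields contribute $O(\tau^{3/2})$ to the sum, by (A.1) and induction within the round.

For the responses, let $x$ be a unit combination of them. Apply (A.3) and (A.4) to $\langle\phi,x\rangle$, and expand in the signals, which are $O(\sqrt\tau)$. The term of order zero vanishes because $\Phi(-x_1,-x_2)=\Phi(x_1,x_2)$. The linear terms vanish because functions in $\mathcal F$ have mean zero. So $\langle\phi,x\rangle=O(\tau)$, and the responses also contribute $O(\tau^{3/2})$ to (A.5).

Expand $u\cdot s(\phi)=\langle\phi,Xu\rangle$ in the same way. The constant term vanishes because $\mathbb E_\pi u=0$, and the linear terms vanish by parity. The quadratic term is $\omega_{ik}\mathbb E_\pi[u\,s_is_k]$, and the total error is $O(\tau^{3/2})$. This proves (a).

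Let $S^0=\sum\omega_{ik}^2(s_i\star s_k)(s_i\star s_k)^T$, summed over all pairs used so far. Gaussian integration by parts shows that $\omega_{ik}^2\le1$ for $k<i$ and $\omega_{ii}^2\le1/2$. Both bounds are nearly attained for suitable $\psi_1,\psi_2$. The pairs omitted because they are at least $\ell$ rounds apart contribute at most $C\kappa^{-\ell}\tau^2$ to $\mathcal T(Q_{j-1})$, where $C$ does not depend on $\psi_1,\psi_2,\ell$. Also $\mathcal T(Q_{j-1})\succeq\tau^2Q_*^2$. We can thus fix $\psi_1,\psi_2,\ell$ so that
$$(1-\gamma/2)^2\,\mathcal T(Q_{j-1})\preceq S^0\preceq\mathcal T(Q_{j-1}).\tag{A.6}$$
By (a), $\hat S=S^0+o(\tau^2)$. In particular, $\theta_\nu\asymp\tau$.

**Step 4: the resolvent.** Call $x$ *generic with coefficients $\alpha$*, where $|\alpha|=O(1)$, if $x$ is within $o(\tau^{3/2})$ of the combination with coefficients $\alpha$ of the $X_\nu$ and the $w_k$ belonging to fields. For generic $x,x'$ and the scales $\theta,\theta'$ used in this round, we claim that
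$$\begin{aligned}\langle x,R_\theta x'\rangle&=(1-\theta)\,\alpha\cdot\alpha'+o(\tau),\\ \langle R_\theta x,R_\theta x'\rangle&=\alpha\cdot\alpha'/(2\theta)+o(1/\tau),\\ \langle R_\theta x,R_{\theta'}x'\rangle&=o(1/\tau)\qquad\text{if }\alpha\cdot\alpha'=0 .\end{aligned}\tag{A.7}$$

The scales are functions of the guesses, so they take at most $n^{j+1}$ values. Apply Lemma A.1 to each relevant value, with $t=C\sqrt{L/(n\theta^3)}=o(1)$. In particular, $\|R_\theta\|=O(\tau^{-2})$ and $\|R_\theta\|_F^2=O(n/\tau)$.

By Step 1, $\tilde x$ is within $o(\tau^{3/2})$ of $\sum\alpha_kg_k$. For a matrix $M$ determined by $D$, the Hanson–Wright inequality shows that $\langle g_k,Mg_l\rangle$ differs from $\mathbf 1\{k=l\}\operatorname{tr}M/n$ by
$$O\big((\|M\|_F\sqrt L+\|M\|L)/n\big).$$
After summing over the coefficients, the error in the first line of (A.7) is $O(\delta\tau^{-1/2}+\delta^2\tau^{-2})=o(\tau)$. The errors in the other two lines are larger by a factor $O(\tau^{-2})$. This proves (A.7) for exact Gaussian combinations. For these, $\|R_\theta x\|=O(\tau^{-1/2})$, so perturbations of norm $o(\tau^{3/2})$ preserve all three estimates.

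It follows that $\Lambda^{-1}-X^*R_\theta X=\theta I+o(\tau)$ is positive definite. Hence $G=((2+\theta^2)I-W-X\Lambda X^*)^{-1}$ is positive definite, and
$$G=R_\theta+R_\theta X(\Lambda^{-1}-X^*R_\theta X)^{-1}X^*R_\theta.\tag{A.8}$$
Consequently $\|G\|\le3\theta^{-2}$, $n^{-1}\operatorname{tr}G=1+o(1)$ and $n^{-1}\operatorname{tr}G^2\le2/\theta$.

We may generate a sample as $Gh+G^{1/2}\zeta$, with $\zeta$ a fresh standard Gaussian vector, and redraw only if it leaves the ball. The bounds below show that it does not. Gaussian concentration gives $\|G^{1/2}\zeta\|=1+o(1)$. For $x$ independent of $\zeta$, it gives
$$\langle x,G^{1/2}\zeta\rangle=O\big(\sqrt{\langle x,Gx\rangle L/n}\big).\tag{A.9}$$
So the projection of $G^{1/2}\zeta$ on any previously determined space of dimension $O(j+1)$ has norm $O(\delta/\tau)=o(\sqrt\tau)$.

**Step 5: the responses, for $j\ge1$.** The coefficient vectors $\alpha_\nu=(\hat s_k\cdot u_\nu/\theta_\nu)_k$ are orthonormal. By (A.2), the inner sum in (2.2) cancels the components of the fields along the $w_i$ belonging to responses. The remaining error has norm $o(\tau^{3/2})$, by (A.1) and the accuracy of the guesses. The other terms of $\Gamma-I$ contribute $O(\tau^2)$. Thus
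$$h_\nu=X\big(\theta_\nu u_\nu+o(\tau)\big)+\sum_{k\text{ field}}\alpha_{\nu k}w_k+o(\tau^{3/2}),$$
so $h_\nu$ is generic.

Write $R$ and $G$ for the matrices at scale $\theta_\nu$. By (A.7), $X^*Rh_\nu=\theta_\nu u_\nu+o(\tau)$. Then (A.8) gives
$$Gh_\nu=R\big(h_\nu+X(u_\nu+o(1))\big).$$
By (A.7) again, the vectors $\sqrt{\theta_\nu}\,Gh_\nu$ are orthonormal up to $o(1)$, and their signals are $\sqrt{\theta_\nu}\,u_\nu+o(\sqrt\tau)$. Adding the noise and using (A.9),
$$\langle z_\nu,z_{\nu'}\rangle=(1+B^2)\mathbf 1\{\nu=\nu'\}+o(1),\qquad s(z_\nu)=B\sqrt{\theta_\nu}\,u_\nu+o(\sqrt\tau).$$

Let $P$ be the projection on the span of the enlarged list. This span contains every $z_\nu$, and $X^*PX=Q_j+O(\tau^2)$. Bessel's inequality therefore gives
$$Q_j\succeq\frac{B^2}{1+B^2}\hat S^{1/2}-o(\tau)I\succeq(1-\gamma)\mathcal T(Q_{j-1})^{1/2}.$$
The last step uses (A.6), $\mathcal T(Q_{j-1})^{1/2}\succeq\tau Q_*$ and $(1-\gamma/4)(1-\gamma/2)>1-\gamma$.

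For the upper bound, the fresh noise keeps $z_\nu$ at distance at least $1-o(1)$ from the span of the earlier list. The response $v_i$ obtained from it thus satisfies
$$|s_i|\le2\big(|s(z_\nu)|+\|z_\nu\|\,\|\Sigma_i\|^{1/2}\big).\tag{A.10}$$
By (A.6), $\theta_\nu\le C\|Q_{j-1}\|$, with $C$ depending only on $\pi$ and $\mathcal F$. Applying (A.10) $r$ times gives $\|Q_j\|\le C_1\|Q_{j-1}\|$, with $C_1$ depending only on $\pi,\mathcal F,B$. This proves (b).

**Step 6: round 0.** Here $\theta=\tau=\tau_0$. The identity $GX=RX(I-\Lambda X^*RX)^{-1}$ and (A.7) give
$$X^*GX=\tau^{-1}(I+o(1)),\qquad X^*G^2X=\tfrac12\tau^{-3}(I+o(1)).$$
The samples are
$$y_\nu=\tau^2GX_\nu+G^{1/2}\zeta,\qquad z_\nu=\tau^{7/2}G^2X_\nu+\tau^{3/2}G^{3/2}\zeta+G^{1/2}\zeta' .$$
Gaussian concentration gives $\|G\zeta\|\le2\tau^{-1/2}$. Together with $\|G\|\le3\tau^{-2}$, this gives $\|y_\nu\|,\|z_\nu\|\le10$.

By (A.9), $|s(y_\nu)|\le2\tau$. Since $X^*G^3X=O(\tau^{-5})$, (A.9) also shows that the matrix with columns $s(z_\nu)$ is $\frac12\sqrt\tau\,(I+o(1))$. Bessel's inequality and (A.10) now give $C_1^{-1}\tau I\preceq Q_0\preceq C_1\tau I$ for large enough $C_1$. This proves (b) for $j=0$.

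**Step 7: rounding.** Now that (b) holds, (A.3) applies to the new responses and gives $v_i=Xs_i+g_i+O(\tau)$. Since $\mathbb E\sin(x+\xi)=\exp(-1/2)\sin x$, (A.4) yields $s(\sin v_i)=\exp(-1/2)s_i+O(\tau)$. This proves (c) and completes the proof. ∎

### A.3. Proof of Lemma 2.4

Through round $j$, the run draws $N=r(j+2)$ vectors $z^1,\dots,z^N$, including the $y_\nu$. If it stops early, pad it with samples from $\mu_0(\tau_0,0)$. Each $z^k$ is drawn from a measure $\mu^k$ of the form (2.1), whose parameters $\theta,h$ depend only on $c$ and the earlier samples.

Treat $Y'$ as an arbitrary symmetric matrix. Let $p$ be the joint density of the samples, and put $F(Y')=\int_{\mathcal B_j}p$. Every $\mu^k$ is supported on $\{\|z\|_8\le M\}$, where $M=C_*(j+1)$. On this set,
$$|z_az_b|\le M^2n^{1/4},\qquad\sum_{a,b}(z_az_b)^4\le n^2M^8 .$$

Fix $a<b$, and let $\partial$ denote differentiation in $Y'_{ab}=Y'_{ba}$. Then
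$$\partial\log p=\sum_k\big(z^k_az^k_b-\mathbb E_{\mu^k}[z_az_b]\big).$$
The higher derivatives of $\log p$ are, up to sign, sums of cumulants of $z_az_b$ under the $\mu^k$. Put
$$\Theta_{ab}=1+\sum_k\big((z^k_az^k_b)^4+\mathbb E_{\mu^k}[(z_az_b)^4]\big),\qquad F_{ab}(Y')=\int_{\mathcal B_j}\Theta_{ab}\,p .$$
Hölder's inequality gives $|\partial^l\log p|\le CN\Theta_{ab}^{l/4}$ for $1\le l\le4$. Hence
$$|\partial^lF|\le CN^4F_{ab}\quad(1\le l\le4),\qquad\sum_{a<b}F_{ab}\le CNM^8n^2F.\tag{A.11}$$
Changing $Y'_{ab}$ by $x$ changes the density of each $\mu^k$ by a factor of at most $\exp(2M^2n^{1/4}|x|)$. Since $N,M=O(\log n)$, it changes $F_{ab}$ by a factor of at most $\exp(n^{1/3}|x|)$.

Let $Y^t$ have the same diagonal law as $Y'$. Let each entry above the diagonal independently have the law of $Y'_{ab}$ with probability $t$, and its law under (2.3) otherwise. The derivative of $\mathbb EF(Y^t)$ in $t$ is a sum over $a<b$ of the change in expectation caused by switching that entry between its two laws.

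Expand $F$ to third order about the value zero of the entry. By (2), the two laws have equal means, and their second and third moments differ by $O(n^{-2})$. Under either law,
$$\mathbb E\big[x^4\exp(n^{1/3}|x|)\big]=O(n^{-2}),\qquad \mathbb E\exp(-n^{1/3}|x|)\ge1/2 .$$
The first bound controls the Taylor remainder. The second lets us replace $F_{ab}$ at the zero entry by twice its average over that entry. Each summand is thus at most $CN^4n^{-2}\,\mathbb EF_{ab}(Y^t)$, and (A.11) gives
$$\frac{d}{dt}\mathbb EF(Y^t)\le CN^5M^8\,\mathbb EF(Y^t).$$
Integrating, $\mathbb EF(Y^1)\le\exp(C(j+1)^{13})\,\mathbb EF(Y^0)$.

Finally, $Y^0$ differs in law from (2.3) by a deterministic diagonal matrix with entries $O(1/n)$. Since $\|z^k\|\le B+10$, this changes $p$ by a factor of at most $\exp(CN)$. ∎

### A.4. Proof of Lemma 2.5

The bound $\|Y'\|\le n$ follows from the sub-Gaussian tails. The matrix $\mathbb EY'$ is within $O(1/n)$ in norm of a matrix of rank $r$. So it suffices to bound the largest eigenvalue of $Z=Y'-\mathbb EY'$.

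We use edge universality for generalized Wigner matrices [7]. Consider a real symmetric matrix with independent centered entries whose variances are of order $1/n$ and sum to 1 in each row, and whose standardized entries are uniformly subexponential. Then $n^{2/3}(\lambda_{\max}-2)$ converges to the Tracy–Widom law.

The variances in each row of $Z$ sum to $1+O(1/n)$. Add an independent centered Gaussian diagonal matrix $\Delta$ so that all these sums equal $1+C/n$. The cited theorem applies to $Z+\Delta$ after rescaling. Testing on a leading eigenvector of $Z$ shows that $\lambda_{\max}(Z+\Delta)\ge\lambda_{\max}(Z)$ with conditional probability at least $1/2$. This proves the first claim.

On this event, $(2+\theta^2)I-Y'=M-VV^T$, where $M\succeq0$ and $V$ has $r$ columns. For $\beta\sim N(0,I_r)$,
$$\exp(z^TVV^Tz/2)=\mathbb E\exp(z^TV\beta).$$
So (2.1) is a mixture, over $\beta\in\mathbb R^r$, of log-concave measures on $\Omega_j$. Truncate $\beta$ to a ball of radius polynomial in $n/t$. On this ball, the logarithms of the densities and of the mixture weights have polynomial Lipschitz constants in $\beta$. A grid with $(n/t)^{O(r)}$ points therefore approximates the mixture within $t/2$.

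A log-concave function with polynomially bounded logarithm, on a convex body whose inner and outer radii have polynomial ratio, can be sampled and integrated in time polynomial in the dimension and the inverse error [24]. Applying this to each grid point proves the second claim. ∎

### A.5. Proof of Theorem 2.1

By Lemmas 2.3 and 2.4, the oracle run has a bad round with probability at most
$$\sum_{j\ge0}\exp(C(j+1)^{13})\,n^{-(j+1)^{14}}=o(1).$$

Suppose all rounds are good, and let $j$ be the last one. For small $\varepsilon_0$ we have $j\ge1$, and Lemma 2.2 and (b) give $c_0\tau_*\le\tau_j\le\tau_*$. Since $q(Q_j)\ge\kappa q(Q_{j-1})$, we have $\|Q_j-Q_{j-1}\|\ge c_0\tau_j$. So some response of round $j$ has $|s_i|\ge c_0\sqrt{\tau_j}$. By (c) and Hoeffding's inequality, its candidate satisfies $\operatorname{Cor}(e)\ge c_1$ with probability $1-o(1)$. Here $c_1>0$ does not depend on $\varepsilon$.

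Next we show that the search contains the oracle run. Condition on $Y'$. Let $\mu$ be the law of one tuple in step 1, and let $\mu^*$ be the law of the oracle's tuple. Put
$$\mathcal G=\{|s(y_\nu)|\le2\tau_0\text{ for all }\nu\}.$$
Then $\mu^*(\mathcal G)\to1$ in probability. The measure $\mu$ is symmetric, so Jensen's inequality gives, on $\mathcal G$,
$$\frac{d\mu^*}{d\mu}\le\exp\Big(\tau_0^2\sum_\nu X_\nu^Ty_\nu\Big)\le\exp(2rn\tau_0^3).$$
For the analysis only, mark each tuple independently with probability $\mathbf 1_{\mathcal G}\exp(-2rn\tau_0^3)\,d\mu^*/d\mu$. With probability $1-o(1)$ some tuple is marked, and the first marked tuple has law $\mu^*(\cdot\mid\mathcal G)$.

The branch that starts from this tuple and makes the correct guesses is therefore within total variation $o(1)$ of the oracle run. Its scales satisfy $\theta\ge c_0\tau_0$, so Lemma 2.5 applies along it. Hence the candidate list contains an $e$ with $\operatorname{Cor}(e)\ge c_1$ with probability $1-o(1)$.

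It remains to check the selection step. Let $\mathcal E$ be the set of held-out pairs. Since $\varepsilon n\to\infty$, Bernstein's inequality and a union bound over $\{-1,1\}^n$ show that, with probability $1-o(1)$, $|\mathcal E|\le\varepsilon n^2$ and
$$\sum_{\{a,b\}\in\mathcal E}e_ae_b\,\mathbb EY_{ab}=\frac{\lambda\varepsilon n}2\big(\operatorname{Cor}(e)+o(1)\big)\quad\text{for all }e .$$
Given $\mathcal E$, the held-out entries are independent of the candidates, of which there are at most $\exp(Cn\varepsilon^3)$. Each centered score is sub-Gaussian with variance proxy $O(\varepsilon n)$. So with probability $1-o(1)$, all scores are within $C\varepsilon^2n$ of their means. The selected candidate then has
$$\operatorname{Cor}(e)\ge c_1-C\varepsilon-o(1),$$
which is at least $c_1/2$ when $\varepsilon_0$ is small. ∎

## Appendix B. Proof of results in Section 3

### B.1. Proof of Theorem 3.1

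Assumption (1) holds with probability $1-o(1)$. Given the labels, (2) holds for $Y_{ab}=(2A_{ab}-1)/\sqrt n$ under (1.1), and for $Y_{ab}=A_{ab}/\sqrt n$ with Gaussian weights.

Let $\pi_1$ be the smallest proportion, and let $f$ be the standardized indicator of community 1. Put
$$\sigma=\frac{1-2\pi_1}{\sqrt{\pi_1(1-\pi_1)}},\qquad\beta=\sqrt{\frac{\pi_1}{1-\pi_1}} .$$
The hypothesis on $\pi_1$ is equivalent to $\sigma^2>2$. We have $M_ff=\sigma f$. A function $g\in\mathcal F$ orthogonal to $f$ vanishes on community 1, so $M_fg=-\beta g$. In particular, $M_f$ is invertible.

Let $P=I-ff^T$ and $Q_*=ff^T+tP$, where $t=2\beta^2/\sigma^2<1$. Using $M_vf=M_fv$,
$$v\cdot\mathcal T(Q_*)v\ge\tfrac12(f\cdot M_fv)^2+t|PM_fv|^2=\tfrac{\sigma^2}2(f\cdot v)^2+t\beta^2|Pv|^2=\tfrac{\sigma^2}2\,v\cdot Q_*^2v .$$
This is (3), with $\kappa_0=\sigma/\sqrt2$.

For (4), suppose $M_uM_v=0$ for unit vectors $u,v$. Then for all $g,g'\in\mathcal F$,
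$$0=M_ug\cdot M_vg'=\mathbb E_\pi[uvgg']-(u\cdot g)(v\cdot g').$$
The first term on the right is symmetric in $g,g'$, so $u=\pm v$. Then $M_u^2=0$, and hence $M_u=0$. This gives $M_fu=M_uf=0$, contradicting the invertibility of $M_f$. Theorem 2.1 now applies. ∎

### B.2. Proof of Proposition 3.3

We use the cumulant bound of [31]. Suppose the observations are conditionally independent Bernoulli variables with random means $p_i\in[p_-,p_+]$, and let $x$ be a function of the latent variables. Then every polynomial $F$ of degree at most $D$ satisfies
$$\frac{(\mathbb E[Fx])^2}{\mathbb EF^2}\le\sum_{|\alpha|\le D}\frac{\operatorname{cum}(x,(p_i)_{i\in\alpha})^2}{(p_-(1-p_+))^{|\alpha|}},$$
where $\alpha$ ranges over sets of observations and $\operatorname{cum}$ is the joint cumulant.

Take $x=H_{c_1c_2}$ and $D\le\sqrt n$. The right side is at most $C\sum_\alpha n^{-|\alpha|}k_\alpha^2$. Here $k_\alpha$ is the joint cumulant of the variables $H_{c_ac_b}$ over the edges of the multigraph $\alpha^+$, obtained by adding an edge $\{1,2\}$ to $\alpha$.

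The kernel satisfies $\sum_l\pi_lH_{kl}=0$ and $\sum_l\pi_lH_{kl}H_{lm}=H_{km}$. So $k_\alpha=0$ unless $\alpha^+$ is connected and has minimum degree at least two. Suppose it has $v$ vertices and $v+\chi$ edges, where $\chi\ge0$.

The edges of $\alpha^+$ split into at most $3\chi+1$ paths, possibly closed, whose interior vertices have degree two. In the expansion of the cumulant over partitions, a term vanishes unless each path lies within one block. Each path then contracts to a single factor of $H$. Hence $|k_\alpha|\le(CD)^{3\chi+1}$.

A spanning tree of $\alpha^+$ has at most $2\chi+2$ leaves, since each leaf meets one of the $\chi+1$ remaining edges. So there are at most $n^{v-2}(CD)^{C(\chi+1)}$ such multigraphs. Since $|\alpha|=v+\chi-1$ and $v\le D+1$, the sum is at most
$$CD\sum_{\chi\ge0}\big((CD)^C/n\big)^{\chi+1}.$$
This tends to zero when $D\le n^{c_0}$ and $c_0$ is small. ∎
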